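# Truncated Gaussian confidence bounds for selected signals under unknown correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reid, Taylor and Tibshirani (2014) select the $K$ largest elements of a Gaussian sample and build confidence limits for their means from a Gaussian distribution truncated at the next largest element. The construction assumes independence. We ask what happens when it is applied, unchanged, to a correlated sample.

For the limit that guards against the winner's curse, the conditional error probability can rise from $\alpha$ to $\sqrt\alpha$. The false coverage rate is far more stable. We prove that its supremum over all sample sizes, mean vectors and correlation matrices is
$$
(1+o(1))\,\alpha\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}}\qquad(\alpha\to0),
$$
uniformly in $K$. We also give an explicit non-asymptotic bound, and two-sided intervals that require neither the correlations nor the number of candidates.

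## 1 Introduction

A large study usually ends with a short list of its biggest observed effects. These owe their place partly to luck, so statements about their true sizes must allow for selection. The effects are also often correlated in ways that are hard to estimate. We use the model
$$
Y=\mu+Z,\qquad Z\sim N_n(0,\Sigma),\qquad \Sigma=(\rho_{ij}),\quad \rho_{ii}=1,
$$
where $\mu$ and $\Sigma$ are unknown and $\Sigma$ may be singular.

Fix $1\le K<n$, let $\tau$ be the $(K+1)$th largest sample element, and write $\bar\Phi=1-\Phi$. For each $i$ with $Y_i>\tau$, the truncated Gaussian lower bound $L_i$ solves
$$
\frac{\bar\Phi(Y_i-L_i)}{\bar\Phi(\tau-L_i)}=\alpha. \tag{1}
$$
When $\Sigma=I$, we have $\mu_i<L_i$ with probability exactly $\alpha$, given that $i$ is selected. The sample size does not appear in (1). The whole multiplicity correction is read from the gap $Y_i-\tau$. Can this gap be trusted when the sample is correlated?

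Two examples, both with $K=1$ and $\mu=0$, show what is at stake. First take $n=2$ and $Z_2=-Z_1$. At the true mean the ratio in (1) is $V/(1-V)$, with $V$ uniform on $(0,1/2)$. The error probability is $2\alpha/(1+\alpha)$, so two observations can nearly double it.

Next, keep the Gaussian marginals but drop joint normality. Give one randomly chosen index a one-sided $p$-value uniform on $(0,1/n)$, and give all the others a common $p$-value uniform on $(1/n,1)$. Each $p$-value is uniform, yet the error probability tends to one as $n\to\infty$.

We show that nothing like the second example occurs in a jointly Gaussian sample. Correlation can inflate the false coverage rate (FCR) by more than any constant factor. However, the inflation is bounded by a slowly growing function of $\alpha$ alone, which we determine with its leading constant.

Section 2 reviews related work. Section 3 sets up the problem and treats conditional coverage. Section 4 gives the worst case FCR. Section 5 turns to two-sided intervals and other selection rules, and Section 6 concludes. The longer proofs are in the appendices.

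## 2 Previous work

Three lines of research bear on the question.

### 2.1 Conditional inference

Weinstein, Fithian and Benjamini (2013) construct intervals conditional on passing a threshold. Lee et al. (2016) treat polyhedral selection events, and Reid et al. (2014) apply their results to top-$K$ and Benjamini–Hochberg (BH) selection. Andrews, Kitagawa and McCloskey (2024) allow correlated candidates, but use the covariance matrix to find the truncation points.

Sood (2024) observes that, for $K=1$, the test behind (1) compares the two smallest of $n$ independent $p$-values. Sood (2025) shows that a simple test for verifying ranks is valid under any known covariance. Our concern is the error made when the correlations are ignored. The truncation formulas of Lee et al. readily give the bound $\sqrt\alpha$ of Proposition 3.2, and we know of no better published bound that is free of $n$.

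### 2.2 Intervals designed for unknown dependence

Benjamini and Yekutieli (2005) control the FCR under any dependence, with intervals that widen as $n/K$ grows. Benjamini, Hechtlinger and Stark (2019) give asymmetric intervals for the top $K$. Zrnic and Fithian (2024) and Shi and Barber (2026) give intervals for the winner that adapt to the observed gaps, in versions that need no correlations. These constructions differ from (1) and do not describe its behaviour.

### 2.3 Gaussian dependence in multiple testing

The parallel question for the false discovery rate has recently received much attention. Dobriban (2026) shows that BH at level $q$ can fail for correlated two-sided Gaussian tests. Lei (2026) shows that the worst case is at least of order $q\sqrt{\log(1/q)}$; see Wei (2026) for an upper bound of order $q\log(1/q)$. In our problem every coordinate can produce an error, whatever its mean, and the rate is different.

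## 3 Conditional coverage when the correlations are ignored

The left side of (1) increases from 0 to 1 in $L_i$. Hence the event that $Y_i>\tau$ and $\mu_i<L_i$ is
$$
A_i=\{\bar\Phi(Z_i)<\alpha\bar\Phi(\tau-\mu_i)\}.
$$
An element tied with $\tau$ receives the bound $-\infty$. We study
$$
\mathrm{FCR}=\frac1K\sum_{i=1}^nP(A_i),\qquad F_K(\alpha)=\sup_{n>K,\ \mu,\ \Sigma}\mathrm{FCR}.
$$
Each $A_i$ is an open set of values of $Z$, so restricting to nonsingular $\Sigma$ leaves the supremum unchanged.

### 3.1 Selecting by absolute size

Reid et al. rank by $|Y_i|$. Conditional on the sign, their limit nearest the origin bounds $\operatorname{sign}(Y_i)\mu_i$ from below. It is given by (1) with $|Y_i|$ and $|Y|_{(K+1)}$ in place of $Y_i$ and $\tau$. This is our procedure applied to the vector $(Y,-Y)$.

Conversely, adding a large constant to all means makes the two procedures agree with probability close to one. So $F_K(\alpha)$ is also the worst case for selection by absolute size.

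### 3.2 A change of variables

Write $Z_i=\langle v_i,X\rangle$, where $X$ is a standard Gaussian vector and $\langle v_i,v_j\rangle=\rho_{ij}$. We regard $Z_i$, $Y_i$ and $\tau$ as functions of the value $x$ of $X$. Define the *rivals* of $i$ by
$$
R_i(x;a,w)=\{k:\ Y_k(x)+a\rho_{ik}\ge Y_i(x)+w\}.
$$
These are the elements at or above the level $Y_i(x)+w$ after $x$ is moved to $x+av_i$. For every real $c$,
$$
R_i(x+cv_i;\,a-c,\,w-c)=R_i(x;a,w). \tag{2}
$$

Define $G(u)>0$ by $\bar\Phi(u+G(u))=\alpha\bar\Phi(u)$. The map $u\mapsto u+G(u)$ is an increasing bijection from $\mathbb R$ onto $(z_\alpha,\infty)$, where $\bar\Phi(z_\alpha)=\alpha$. On $A_i$ we may therefore write $Z_i=U_i+G(U_i)$.

**Lemma 3.1.** *Let $u(\cdot)$ be an increasing bijection between intervals $I$ and $I'$, with $P(Z_1\in u(B))\le c\,P(Z_1\in B)$ for all Borel $B\subset I$. Put $a(z)=u(z)+G(u(z))-z$. Then*
$$
P(A_i,\ U_i\in I')\le c\alpha\,P\big(Z_i\in I,\ |R_i(X;a(Z_i),u(Z_i)-Z_i)|\le K\big).
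$$
*For the identity map on $\mathbb R$ there is equality:*
$$
P(A_i)=\alpha\,P\big(|R_i(X;G(Z_i),0)|\le K\big). \tag{3}
$$

The conditional guarantee follows quickly. The next result is also implicit in the formulas of Lee et al. (2016).

**Proposition 3.2.** *If all $\rho_{ij}\ge0$, then $P(A_i)\le\alpha P(Y_i>\tau)$. For arbitrary $\Sigma$, we have $P(A_i)\le\sqrt\alpha\,P(Y_i>\tau)$, and $\sqrt\alpha$ cannot be reduced.*

Both statements are proved in Appendix A. Summing over $i$ gives $F_K(\alpha)\le\sqrt\alpha$.

## 4 The worst case false coverage rate

The conditional error is large when an element is negatively correlated with its close competitors. This cannot hold for many elements at once, and the FCR benefits accordingly.

**Theorem 4.1.** *Let $\ell=\log(1/\alpha)$.*

*(a) For every $K\ge1$ and $0<\alpha<1/e$,*
$$
F_K(\alpha)\le\Big(2-\frac1K\Big)\,e\,\alpha\,\ell .
$$

*(b) As $\alpha\to0$,*
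$$
\sup_{K\ge1}\left|\frac{F_K(\alpha)}{\alpha\sqrt{2\ell/\log\ell}}-1\right|\longrightarrow0 .
$$

The proof is in Appendix B. Both parts use the following version of Rankin's (1955) bound on the number of mutually obtuse vectors.

**Lemma 4.2.** *Fix $x$, $c>0$ and an integer $M\ge1$. Suppose that for each $i$ in a set $S$ there are $a_i>0$ and $w_i\le-ca_i$ with $|R_i(x;a_i,w_i)|\le M$. Then $|S|\le(2M-1)(1+1/c)$.*

For part (a), we move each error event along its own direction $v_i$ and use the lemma to limit the overlap. Comparing Gaussian sets with translates that barely overlap is also the idea behind Nazarov's (2003) perimeter bounds.

The rate in part (b) is attained by a regular simplex: $m$ variables with equal means and common correlation $-1/(m-1)$. These are the standardized deviations of $m$ independent observations from their average. An error pushes one variable up by about $\sqrt{2\ell}$, and so pushes the others down by about $\sqrt{2\ell}/m$. That removes all competition as long as $\sqrt{2\ell}/m>\sqrt{2\log m}$, and the error rate is then about $m\alpha$. The largest such $m$ is about $\sqrt{2\ell/\log\ell}$.

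The main work is to show that no other configuration does worse. Too large an FCR would force many elements to be *almost* rivals of a given one. Any $r$ of them could then be made into rivals at a small cost in density. For large $r$, the resulting events would have more total probability than Lemma 4.2 allows.

Theorem 4.1 also gives the price of protection. A worst case FCR of $p$ requires
$$
\log(1/\alpha)=\log(1/p)+\big(\tfrac12+o(1)\big)\log\log(1/p),
$$
whereas a conditional guarantee requires $\log(1/\alpha)=2\log(1/p)$. For a well separated signal, $Y_i-L_i$ approaches $z_\alpha$. This is $z_p+o(1)$ under the first calibration and $(\sqrt2+o(1))z_p$ under the second.

## 5 Confidence intervals

### 5.1 The upper limit

The truncated Gaussian upper limit solves (1) with $1-\alpha$ on the right, and it is not robust. Take $n=2$, $K=1$ and equal means, and let $\rho_{12}\uparrow1$. The ratio in (1) at the true mean tends to one, so the upper limit fails with probability tending to one. The unadjusted upper limit can be used instead, much as in the asymmetric intervals of Benjamini, Hechtlinger and Stark (2019).

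**Corollary 5.1.** *For all $n$, $\mu$ and $\Sigma$, the intervals $[L_i,\ Y_i+z_{\alpha'}]$ for the $K$ selected means have FCR at most $F_K(\alpha)+\alpha'$.*

*Proof.* Let $T$ index $K$ largest means. Match each selected $j\notin T$ with a distinct unselected $i\in T$. Then $Y_i\le Y_j$ and $\mu_i\ge\mu_j$, so $Z_i\le Z_j$. The number of failed upper limits is therefore at most $|\{i\in T:Z_i<-z_{\alpha'}\}|$, which has mean $K\alpha'$. ∎

### 5.2 A pitfall of marginalizing over signs

Reid et al. prefer not to condition on the sign. With $\lambda=|Y|_{(K+1)}$, their lower limit $\tilde L_i$ for $\nu_i=\operatorname{sign}(Y_i)\mu_i$ is the value of $\nu$ at which the increasing function
$$
\frac{\bar\Phi(|Y_i|-\nu)}{\bar\Phi(\lambda-\nu)+\bar\Phi(\lambda+\nu)} \tag{4}
$$
equals $\alpha$. For $\nu\ge0$ the denominator is at most $2\bar\Phi(\lambda-\nu)$. Hence $\tilde L_i>\max(\nu_i,0)$ implies an error of the sign-conditional bound at level $2\alpha$. False *positive* lower limits thus occur at rate at most $F_K(2\alpha)$.

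The restriction to positive limits is needed. Take $K=1$, all $\mu_i=-c<0$, and $Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,W_i$, with independent standard Gaussians $W,W_i$ and any fixed $\rho\in(0,1)$. As $n\to\infty$, the selected element is positive with probability tending to $\bar\Phi(c/\sqrt\rho)$. On that event, (4) at $\nu_i=-c$ is at most $\bar\Phi(\lambda+c)/\bar\Phi(\lambda-c)$, which tends to zero in probability. For small $c$, the limit $\tilde L_i$ therefore fails at least nearly half the time, whatever $\alpha$ is.

### 5.3 Benjamini–Hochberg and other thresholds

**Corollary 5.2.** *Select the elements with $|Y_i|>\hat\lambda$, where $\hat\lambda\ge0$ depends on the data in any way, and compute the sign-conditional bounds truncated at $\hat\lambda$. Their FCR is at most $2(1+\lceil\log_2n\rceil)\sup_KF_K(\alpha)$.*

*Proof.* If $k\ge1$ elements are selected, let $K$ be the power of two with $k\le K<2k$. The $(K+1)$th largest entry of $(Y,-Y)$ is at most $\hat\lambda$, and lowering the truncation point can only add errors. So the false coverage proportion is at most twice that of the top-$K$ procedure for $(Y,-Y)$. Sum over the possible values of $K$ and take expectations. ∎

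## 6 Discussion

The truncated Gaussian lower bound is derived by conditioning, and unknown correlation can cost its conditional guarantee a square root. Its FCR loses only a factor $(1+o(1))\sqrt{2\ell/\log\ell}$, however many candidates there are and whatever their means.

The constant is asymptotic in $\alpha$, and our explicit bounds are loose at conventional levels. For example, they place $F_1(0.05)$ between $0.095$ and $0.224$. We do not know whether a simplex is exactly least favourable at each level, or whether the factor $\log n$ in Corollary 5.2 can be removed for BH. Finally, our results concern coverage only. The bounds are still very wide after near ties (Kivaranovic and Leeb, 2021).

## Appendix A. Proofs of Lemma 3.1, Proposition 3.2 and Lemma 4.2

**Proof of Lemma 3.1.** At a point where $Z_i=u+G(u)$, the event $A_i$ holds exactly when $\tau<\mu_i+u$. Equivalently, at most $K$ elements are at or above $\mu_i+u$. So if $Z_i(x)=z\in I$, then
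$$
x+a(z)v_i\in A_i\iff|R_i(x;a(z),u(z)-z)|\le K .
$$
Condition on $X^\perp=X-Z_iv_i$, which is independent of $Z_i$, and let $C=\{u\in I':X^\perp+(u+G(u))v_i\in A_i\}$. By the definition of $G$, the conditional probability of $\{A_i,\ U_i\in I'\}$ is $\alpha\int_C\phi$. This is at most $c\alpha\int_{u^{-1}(C)}\phi$, with equality for the identity map and $c=1$. Average over $X^\perp$. ∎

We record one consequence. For $0<\delta<1$, define $u=u(z)$ on $\{z:\bar\Phi(z)<\alpha^\delta\}$ by $\bar\Phi(u)=\alpha^{-\delta}\bar\Phi(z)$. This map is onto $\mathbb R$ and has $c=\alpha^{-\delta}$. Convexity of $-\log\bar\Phi$ gives $u+\delta G(u)\le z<u+G(u)$. Thus $u-z\le-\delta G(u)$ and $0<a(z)\le(1-\delta)G(u)$. Lemma 3.1 yields
$$
P(A_i)\le\alpha^{1-\delta}\,P\Big(|R_i(X;a,w)|\le K\text{ for some }a>0,\ w\le-\tfrac{\delta}{1-\delta}a\Big). \tag{5}
$$

**Proof of Proposition 3.2.** The set $\{k:Y_k\ge Y_i\}$ has at most $K$ members exactly when $Y_i>\tau$. With nonnegative correlations it is contained in $R_i(x;G(Z_i),0)$, so (3) gives the first claim. In general it is contained in $R_i(x;a,w)$ whenever $w\le-a<0$, so (5) with $\delta=1/2$ gives the second.

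For sharpness, take $K$ copies each of $W$ and $2c-W$, with $W$ standard Gaussian. As $c\to\infty$, conditionally on $W>c$, the variable $E=c(W-c)$ converges in law to a standard exponential. The ratio in (1) at the true mean is $\bar\Phi(c+E/c)/\bar\Phi(c-E/c)=e^{-2E}+o_P(1)$. It is below $\alpha$ with limiting probability $\sqrt\alpha$. ∎

**Proof of Lemma 4.2.** Each $i\in S$ is its own rival. If $Y_j\ge Y_i$ and $j$ is not a rival of $i$, then $a_i\rho_{ij}<w_i$, so $\rho_{ij}<-c$. Ordering $S$ by $Y$, we see that $\rho_{ij}<-c$ for all but at most $|S|+2(M-1)|S|$ ordered pairs. Hence
$$
0\le\sum_{i,j\in S}\rho_{ij}\le-c|S|^2+(1+c)(2M-1)|S|. \qquad ∎
$$

## Appendix B. Proof of Theorem 4.1

Summing (5) over $i$ and applying Lemma 4.2 gives $K\cdot\mathrm{FCR}\le\alpha^{1-\delta}(2K-1)/\delta$. The choice $\delta=1/\ell$ proves part (a).

For part (b), fix $0<\varepsilon<1/100$ and put
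$$
s=\sqrt{2\ell},\qquad t=\sqrt{\log\ell}.
$$
Then $e^{t^2}=\ell$, $z_\alpha\sim s$, and the claimed rate is $\alpha s/t$. Throughout, $\ell$ is sufficiently large. Constants and $o(\cdot)$ terms may depend on $\varepsilon$. They never depend on $n$, $K$, $\mu$, $\Sigma$, $x$ or the layer index $b$ introduced below.

### B.1 The lower bound

Let $m=\lfloor(1-\varepsilon)s/t\rfloor$ and $\mu=0$. Take $K$ copies of each of $m$ variables with common correlation $-1/(m-1)$. The event $\{|Z_i|\le\sqrt t,\ \max_kZ_k<t\}$ has probability at least $1-2\bar\Phi(\sqrt t)-me^{-t^2/2}=1-o(1)$. On this event,
$$
\frac{G(Z_i)}{m-1}\ge\frac{z_\alpha-\sqrt t}{m-1}\ge t+\sqrt t,
$$
so $R_i(X;G(Z_i),0)$ consists only of the $K$ copies of $Y_i$. By (3), $\mathrm{FCR}\ge(1-o(1))m\alpha$. Since $\varepsilon$ is arbitrary, the lower bound follows.

### B.2 Splitting the errors into layers

Let $\beta=1.01$ and $u_b=\beta^{b-1}\sqrt t$ for $b\ge1$. Layer 0 consists of the errors with $U_i<u_1$. Layer $b\ge1$ consists of those with $u_b\le U_i<u_{b+1}$.

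Put $f(u)=\sqrt{u^2+2\ell}-u$. For $u\ge0$, the Gaussian hazard rate lies between $u$ and $u+1$. Its integral over $[u,u+G(u)]$ is $\ell$, so
$$
f(u+1)\le G(u)\le f(u).
$$
Direct calculation also gives
$$
(\log f)'(u)=-\frac1{\sqrt{u^2+2\ell}},\qquad \max\Big(\frac u\ell,\frac1s\Big)\le\frac1{f(u)}\le\frac u\ell+\frac1s. \tag{6}
$$

*For $b\ge1$*, set
$$
w_b=\min(u_b,\ t^2/u_b),\qquad I_b=[u_b-w_b,\ u_{b+1}-w_b),
$$
$$
\bar a_b=f(u_b)+w_b,\qquad \eta_b=\beta w_b,\qquad\theta_b=u_bw_b-w_b^2/2 .
$$
Apply Lemma 3.1 on $I_b$ with $u(z)=z+w_b$. The Gaussian density ratio allows $c=e^{-\theta_b}$.

*For $b=0$*, set
$$
w_0=2\sqrt t,\qquad I_0=(-\sqrt t,\sqrt t),\qquad\bar a_0=s+2\sqrt t,\qquad\eta_0=(1-\varepsilon)t .
$$
Use the increasing map that carries the Gaussian law conditioned on $I_0$ to the Gaussian law conditioned on $(-\infty,\sqrt t)$. Here $c=1+o(1)$, which we denote by $e^{-\theta_0}$. Also $u(z)-z\le w_0$, and $a(z)\sim s$ uniformly on $I_0$.

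Write $a_b(z)$ for the function $a(z)$ of layer $b$, and put $\zeta_b=\sup I_b>0$. From the definitions and (6), the following hold for every $b\ge0$, with $\xi=\ell^{-1/3}$:

- **(P1)** $\bar a_b/2\le a_b(z)\le\bar a_b$ on $I_b$.
- **(P2)** $\beta w_b\le\eta_b$ and $\bar a_b/\ell\le\eta_b\le\xi\bar a_b$.
- **(P3)** $\eta_b\le2t$ and $\eta_b\zeta_b\le2t^2$.
- **(P4)** Each real number is within $5t$ of at most $\ell$ of the intervals $I_b$.

For (P1), note that $f(\beta u+1)\ge e^{-1/s}f(u)/\beta$. For (P2), note that $w_b/f(u_b)$ lies between $\min(t^2/\ell,\sqrt t/s)$ and $t^2/\ell+t/s$. Property (P4) follows from the geometric growth of $u_b$.

Define
$$
S_b(x)=\{i:\ Z_i(x)\in I_b,\ |R_i(x;a_b(Z_i(x)),w_b)|\le K\},\qquad N_b=|S_b| .
$$
Increasing $w$ only removes rivals, so Lemma 3.1 gives
$$
K\cdot\mathrm{FCR}\le\alpha\sum_{b\ge0}e^{-\theta_b}\,EN_b. \tag{7}
$$

### B.3 A large layer has many near rivals

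Fix $b$ and $x$, and drop the subscript $b$. For $i,j\in S$, write $a_i=a_b(Z_i)$, $R_i=R_i(x;a_i,w)$ and
$$
D_{ij}=Y_i+w-Y_j-a_i\rho_{ij}.
$$
Thus $j\in R_i$ exactly when $D_{ij}\le0$. The *near rivals* of $i$ are
$$
Q_i=\{j\in S:\ 0<D_{ij}\le\eta,\ |\rho_{ij}|\le1/t\}.
$$

Every subset $Q\subset S$ satisfies
$$
\sum_{i,j\in Q}|\rho_{ij}|\le4K|Q|+4\xi|Q|^2. \tag{8}
$$
Indeed, if $Y_j\ge Y_i$ and $j\notin R_i$, then $\rho_{ij}<w/a_i\le2\xi$. So the positive parts of the $\rho_{ij}$ sum to at most $2K|Q|+2\xi|Q|^2$. The negative parts sum to no more, because $\Sigma$ is positive semidefinite.

**Lemma B.1.** *If $N=|S|\ge(1+\varepsilon)K\bar a/(\eta-w)$, then at least $c_0N$ indices $i\in S$ have $|Q_i|\ge c_0N$, where $c_0=\varepsilon/2000$.*

*Proof.* Put $\kappa=(\eta-w)/\bar a\le\xi$, so that $K\le\kappa N/(1+\varepsilon)$. By (8), at most $8t\xi N^2=o(N^2)$ ordered pairs have $|\rho_{ij}|>1/t$. At most $2KN=o(N^2)$ ordered pairs have one member a rival of the other. Every remaining pair has $|Y_i-Y_j|\le w+\bar a/t$. By averaging over $i$, there is a set $S'\subset S$ of size $N'=(1-o(1))N$ whose $Y$ values span a range $o(\bar a)$.

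We bound $\sum_{i,j\in S'}\rho_{ij}$ by dividing the ordered pairs into three types.

1. Pairs with $j\in R_i$ contribute at most $KN'$.
2. Pairs with $j\notin R_i$ and $i\in R_j$ number at most $KN'$. Each has $\rho_{ij}<(Y_i+w-Y_j)/a_i=o(1)$.
3. All other pairs have $D_{ij},D_{ji}>0$, and by (P1) and (P2),
$$
\rho_{ij}=\frac{2w-D_{ij}-D_{ji}}{a_i+a_j}\le\frac{2w}{\bar a}\le200\kappa .
$$
If both $D_{ij}$ and $D_{ji}$ exceed $\eta$, the same formula gives $\rho_{ij}\le-\kappa$.

Let $M$ count the ordered pairs in $S'$ with $0<D_{ij}\le\eta$. Positive semidefiniteness gives
$$
0\le(1+o(1))KN'+400\kappa M-\kappa(N'^2-2KN'-2M).
$$
Hence $402M\ge\big(\varepsilon/(1+\varepsilon)-o(1)\big)N^2$. Removing the pairs with $|\rho_{ij}|>1/t$ leaves $\sum_i|Q_i|\ge2c_0N^2$. Since each $|Q_i|\le N$, the claim follows. ∎

### B.4 Many near rivals are improbable

Put $\Theta_b=\eta_b\zeta_b+\eta_b^2/2$. By (P3), $0\le\Theta_b\le4t^2$.

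**Lemma B.2.** *With $Q_i$ computed in layer $b$,*
$$
\Pi:=\sum_{b\ge0}\sum_iP\big(i\in S_b,\ |Q_i|\ge K\ell^{\varepsilon/3}e^{\Theta_b}\big)=O(K/\ell).
$$

*Proof.* Let $r=\lceil168/\varepsilon\rceil$ and $\gamma=\varepsilon/100$. Let $\varphi$ be the density of $X$. Fix $b$, $i$ and a point $x$ in the displayed event.

*Step 1: raise $r$ near rivals.* Call $J=(j_1,\dots,j_r)\in Q_i^r$ *good* if $\sum_{m\ne m'}|\rho_{j_mj_{m'}}|\le t^{-3}$. By (8), this sum has average at most $4r^2(\ell^{-\varepsilon/3}+\xi)=o(t^{-3})$ over $Q_i^r$. So at least half of the tuples are good. Put
$$
\eta'=(1+2\gamma)\eta,\qquad h_J=\eta'\sum_{m=1}^rv_{j_m}.
$$
For good $J$,
$$
\langle h_J,x\rangle+\tfrac12\|h_J\|^2\le r(1+2\gamma)^2\Theta+o(1)\le r(\Theta+\varepsilon t^2/5)+o(1).
$$
Since $1/3-1/5>1/8$, it follows that
$$
\sum_{J\text{ good}}\varphi(x+h_J)\ge\tfrac14\big(K\ell^{\varepsilon/8}\big)^r\varphi(x). \tag{9}
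$$

*Step 2: recover $J$ from the new point.* Let $J$ be good and $x'=x+h_J$. Below, $Y_k$ without an argument means $Y_k(x)$. Put $\pi_m=\eta'/a_{j_m}$ and $\pi=\sum_m\pi_m=O(\eta/\bar a)=o(1)$. Let $a'$ be a multiple of $\eta/\ell$ nearest to $(1-\pi)a_i$. Then $a'$ lies in the set $\mathcal G_b$ of such multiples in $[\bar a/3,2\bar a]$, and $|\mathcal G_b|\le2\ell^2$ by (P2).

For $j\in Q_i$ we have $|Y_j-Y_i|\le\eta+w+\bar a/t=o(\bar a)$. Suppose $k$ lies outside $R_i\cup R_{j_1}\cup\dots\cup R_{j_r}$. A convex combination of the $r+1$ corresponding inequalities gives
$$
\begin{aligned}
Y_k(x')+a'\rho_{ik}&\le(1-\pi)(Y_k+a_i\rho_{ik})+\sum_m\pi_m(Y_k+a_{j_m}\rho_{j_mk})+\eta/\ell\\
&<(1-\pi)Y_i+\sum_m\pi_mY_{j_m}+w+\eta/\ell\\
&=Y_i+w+o(\eta).
\end{aligned}
$$
For $j=j_m$, use instead that $J$ is good, $|\rho_{ij}|\le1/t$ and $\pi a_i=O(\eta)$:
$$
Y_j(x')+a'\rho_{ij}=Y_i+w-D_{ij}+\eta'+o(\eta)\ge Y_i+w+2\gamma\eta-o(\eta).
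$$
Finally, $Y_i(x')=Y_i+O(\eta/t)$. Therefore $R_i(x';a',w+\gamma\eta)$ contains every $j_m$ and has at most $(r+1)K$ members. In particular, $x'$ belongs to
$$
B(b,i,a')=\big\{y:\ \operatorname{dist}(Z_i(y),I_b)\le t,\ \ |R_i(y;a',w_b+\gamma\eta_b)|\le(r+1)K\big\}.
$$
Given $b$, $i$, $a'$ and $x'$, at most $((r+1)K)^r$ tuples $J$ are possible.

Integrate (9) over the event in the lemma. For each fixed $b$ and $J$, the substitution $x'=x+h_J$ is a translation. Summing over $b$ and $i$, we obtain
$$
\tfrac14\big(K\ell^{\varepsilon/8}\big)^r\,\Pi\le((r+1)K)^r\sum_{b,\,i}\ \sum_{a'\in\mathcal G_b}P\big(X\in B(b,i,a')\big). \tag{10}
$$

*Step 3: bound the last sum.* Translate $B(b,i,a')$ by $2\eta_bv_i$. By (P3), the density falls by a factor of at most
$$
\exp\{2\eta_b(\zeta_b+t)+2\eta_b^2\}\le\ell^{16}.
$$
By (2), at each point of the translated set, $i$ has at most $(r+1)K$ rivals for the parameters
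$$
a''=a'-2\eta_b>0,\qquad w''=w_b+\gamma\eta_b-2\eta_b\le-\eta_b\le-\frac{a''}{2\ell}.
$$
By Lemma 4.2, any one point lies in translated sets for only $O(K\ell)$ indices $i$. For each such $i$ there are at most $\ell$ values of $b$, by (P4), and at most $2\ell^2$ values of $a'$. So the sum in (10) is $O(K\ell^{20})$. Since $r\varepsilon/8\ge21$, the lemma follows. ∎

Now define
$$
n_b=\max\Big\{\frac{(1+\varepsilon)\bar a_b}{\eta_b-w_b},\ \ \ell^{\varepsilon/2}e^{\Theta_b}\Big\}.
$$
If $N_b\ge Kn_b$, Lemma B.1 gives at least $c_0N_b$ indices with $|Q_i|\ge c_0N_b\ge K\ell^{\varepsilon/3}e^{\Theta_b}$. Lemma B.2 then yields
$$
\sum_{b\ge0}E\big[N_b\,1\{N_b\ge Kn_b\}\big]\le\Pi/c_0=o(K). \tag{11}
$$

### B.5 The layers with $u_b<\ell$

In layer 0,
$$
\ell^{\varepsilon/2}e^{\Theta_0}=\ell^{(1-\varepsilon+\varepsilon^2)/2+o(1)}=o(s/t).
$$
So (11) gives
$$
e^{-\theta_0}EN_0\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\frac{Ks}t. \tag{12}
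$$

For $b\ge1$,
$$
\Theta_b-\theta_b=(\beta^2-1)u_bw_b+(\beta-1)^2w_b^2/2\le0.021\,t^2,
$$
and therefore
$$
n_b\le101\,\bar a_b/w_b+\ell^{0.03}e^{\theta_b}. \tag{13}
$$
If $u_b\le2t$, then $\theta_b\ge t/2$ and $\bar a_b/w_b\le2s$. If $u_b>2t$, then $\theta_b\ge7t^2/8$ and $\bar a_b/w_b\le\beta\ell$. In both cases $e^{-\theta_b}n_b=O(se^{-t/2}+\ell^{1/8})$. There are $O(t^2)$ layers with $u_b<\ell$, so by (11),
$$
\sum_{b\ge1:\ u_b<\ell}e^{-\theta_b}EN_b=O\big(Kt^2(se^{-t/2}+\ell^{1/8})\big)=o(Ks/t). \tag{14}
$$

### B.6 The remaining layers

Infinitely many layers have $u_b\ge\ell$, so we treat them together. In this subsection $b$ ranges only over these layers. Their intervals $I_b$ are disjoint, so each index belongs to at most one $S_b(x)$. With $\delta=t^2/\ell$, they satisfy
$$
w_b=\frac{t^2}{u_b},\qquad\bar a_b\sim\frac\ell{u_b},\qquad\frac\delta2\le\frac{w_b}{a_b(z)}\le3\delta,\qquad e^{-\theta_b}\le\frac2\ell .
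$$
By (13), $n_b\le\ell^{1.1}$. Hence, by (11), $N^*=\max_bN_b$ satisfies $EN^*=O(K\ell^{1.1})$.

Call $j\in S_b(x)$ *shallow* if $Y_j>\tau-1.1w_b$, and *deep* otherwise.

*Shallow indices.* Move $x$ to $x'=x+1.2w_bv_j$. The density falls by a factor of at most $\exp(1.2\beta t^2+o(1))\le\ell^{1.22}$. Suppose $k\notin R_j$ and $Y_k\le\tau$. Then $Y_k(x')$ is a convex combination of $Y_k$ and $Y_k+a_j\rho_{jk}$, both of which are below $Y_j+1.1w_b$. Hence at most $2K$ indices $k$ have $Y_k(x')\ge Y_j(x')$.

At a given $x'$, at most $2K$ indices $j$ have this property. Also $Z_j(x')\in[u_b,u_{b+2})$, which leaves at most two values of $b$ for each $j$. So the expected number of shallow indices, over all these layers, is at most $4K\ell^{1.22}$.

*Deep indices.* Let $N$ be their total number at $x$. Take deep $j\in S_b$ and $i\in S_{b'}$, neither a rival of the other. Adding the two non-rival inequalities gives
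$$
\rho_{ij}<\frac{w_b+w_{b'}}{a_i+a_j}\le3\delta .
$$
Suppose further that $u_{b'}\ge\ell u_b$. One of the $K+1$ largest elements is not a rival of $i$, so $\tau-a_i<Y_i+w_{b'}$. Since $\bar a_{b'}\le2w_b/t^2$,
$$
Y_i>\tau-2\bar a_{b'}\ge\tau-0.05w_b\ge Y_j+1.05w_b .
$$
As $i\notin R_j$, this forces $\rho_{ij}<-0.05w_b/a_j\le-\delta/40$.

Only $O(t^2)$ layers have $u_{b'}$ within a factor $\ell$ of a given $u_b$. Summing $\rho_{ij}$ over all ordered pairs of deep indices therefore gives, for a constant $C$,
$$
0\le2KN+3\delta Ct^2N^*N-\frac\delta{40}\big(N^2-2KN-Ct^2N^*N\big).
$$
Thus $N=O(K/\delta+t^2N^*)$, and $EN=O(Kt^2\ell^{1.1})$.

Combining the shallow and deep counts,
$$
\sum_{b:\ u_b\ge\ell}e^{-\theta_b}EN_b=O(K\ell^{0.22})=o(Ks/t). \tag{15}
$$

Substituting (12), (14) and (15) into (7) gives
$$
F_K(\alpha)\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)\frac{\alpha s}{t},
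$$
uniformly in $K$. Since $\varepsilon$ is arbitrary, this and Section B.1 prove part (b). ∎
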